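# Optimal local separation for simultaneous grouping pursuit and feature selection over a graph

Claude

*Autonomous unpublished manuscript*

## Summary

Zhu, Shen and Pan showed that constrained least squares over a graph reconstructs the oracle estimator when every competing grouping is separated from the truth by an amount reflecting the size of the whole model space. This article replaces that global requirement by a local one, for arbitrary graphs and designs. Suppose $p_0$ of $p$ predictors are informative, and a competitor omits $i$ of them and misplaces $d$ in all. Then squared separation of order $\sigma^2\{i\log(ep/i)+d\log(ep_0/d)\}$ suffices, and less is needed when the error is cheap to describe on the graph. A lower bound for all estimators shows that both terms are optimal, scale by scale. We also propose a tournament of pairwise tests that needs neither the model size nor balanced groups. On a simple graph it succeeds at a signal-to-noise ratio of order $\log p$, where constrained least squares needs order $p$.

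**Key words:** Degree of separation, homogeneity, minimax lower bound, network, oracle estimator.

## 1 Introduction and background

In regression with predictors linked by a network, many coefficients may vanish and neighboring ones may share an absolute value. Consider

$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X=(x_1,\dots,x_p)$ is fixed and $\beta^0$ has $p_0\ge1$ nonzero entries in $K_0$ groups. The question is how much signal is needed to reconstruct the *oracle estimator*, the least squares fit under the true grouping.

For a competing grouping, let $\Delta$ be the squared distance from $X\beta^0$ to its linear model, and let $i$ be the number of informative predictors it omits. Put $C_{\min}=\min\Delta/\{n\max(i,1)\}$. Zhu, Shen and Pan [13, Theorems 2 and 3] obtain reconstruction by an $L_0$-constrained estimator, and by a surrogate of it, when

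$$nC_{\min}\ge d_0\sigma^2(2\log p+K^*+2\log S^*),\qquad d_0>10.\tag{2}$$

Here $K^*=\max_iK_i^*/\max(i,1)$ and $\log S^*=\max_i\log S_i^*/\max(i,1)$. Among competitors omitting $i$ predictors, $K_i^*$ is the largest number of groups and $S_i^*$ is the largest number of competitors with a common support. The printed definitions divide by $i$ and leave out $i=0$. Competitors with the right support and wrong groups must also be ruled out, so we include them with divisor one. We show below that $K^*+2\log S^*\ge p_0-1$. Thus (2) charges order $p_0+\log p$ even for one misplaced predictor.

Related results include [10] for feature selection alone and [8, 9] for grouping equal coefficients. The sharpest conditions we know for grouping under general designs are in [11] and [2].

Wang et al. [11, Theorem 2.4] study $L_0$-Fusion, which uses no graph and is given $p_0$ and $K_0$. They require $\Delta\gtrsim\sigma^2d\log(pK_0)$, where $d$ counts misplaced predictors. For categorical predictors, Behdin et al. [2, Theorem 3] require $\Delta\gtrsim\sigma^2\log p$ times a one-sided count called impurity. They assume that the true nonzero groups have comparable sizes, and their tuning depends on that size. Zhang, Liu and Yang [12] give separation conditions based on code lengths for selecting subsets of variables.

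We obtain three improvements.

First, the estimators of [13] succeed under a local condition. It is implied, up to a constant, by (2) and by the condition of [11]. One misplaced informative predictor costs $\log p_0$ if the support is correct. Merging two groups of size $m$ costs $\log K_0$, against $m\log p$ in [2, 11].

Second, a new estimator succeeds under a one-sided local condition, with no assumption on group sizes. Constrained least squares can fail under this condition.

Third, the local rates cannot be lowered by any method in the worst case over designs.

Section 2 describes the estimators, Section 3 states the theory, and Section 4 gives two examples. Section 5 is a discussion, and the proofs are in Section 6.

## 2 Proposed method

### 2.1 Groupings and constrained estimators

Fix a simple graph on $\{1,\dots,p\}$ with edge set $\mathcal E$ and degrees at most $D\ge1$. A *grouping* $\mathcal G$ consists of $K\ge0$ vectors $g_1,\dots,g_K\in\{0,\pm1\}^p$, each defined up to sign. Their supports $I_1,\dots,I_K$, the *groups*, are nonempty, disjoint and connected. Write

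$$A=\bigcup_{a\ge1}I_a,\qquad I_0=A^c,\qquad L_{\mathcal G}=\operatorname{span}(g_1,\dots,g_K),$$

and let $P_{\mathcal G}$ be the projection onto $XL_{\mathcal G}$.

An edge is *separated* by $\mathcal G$ if its ends lie in different sets among $I_0,\dots,I_K$. Let $\mathcal M(s,c)$ contain the groupings with $|A|\le s$ and at most $c$ separated edges.

The grouping $\mathcal G(\beta)$ of a vector $\beta$ consists of the connected components of the nonzero level sets of $|\beta|$, with the signs of $\beta$. The true grouping is $\mathcal G^0=\mathcal G(\beta^0)$. It has vectors $g^0_1,\dots,g^0_{K_0}$, support $A_0$ and $c_0$ separated edges. For the "consistent" graphs assumed in [13], this is their true grouping. Nodes outside $A_0$ are called *null*.

The $L_0$ method of [13] minimizes $\|Y-X\beta\|^2$ subject to

$$\sum_j\mathbb I(\beta_j\ne0)\le p_0,\qquad\sum_{(j,j')\in\mathcal E}\mathbb I(|\beta_j|\ne|\beta_{j'}|)\le c_0.\tag{3}$$

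This feasible set is the union of $L_{\mathcal G}$ over $\mathcal M(p_0,c_0)$. With $J_\tau(z)=\min(z/\tau,1)$, the surrogate method uses instead

$$\sum_jJ_\tau(|\beta_j|)\le p_0,\qquad\sum_{(j,j')\in\mathcal E}J_\tau\big(\big||\beta_j|-|\beta_{j'}|\big|\big)\le c_0.\tag{4}$$

More generally, we allow any candidate class $\mathcal M\subseteq\mathcal M(s,\infty)$ containing $\mathcal G^0$, where $p_0\le s\le p$. For (3) and (4) we always take $s=p_0$, and we write $\mathcal S=\mathcal M(p_0,c_0)\setminus\{\mathcal G^0\}$.

### 2.2 The cost of a repair

Let

$$h(k,N)=k\{1+\log_+(N/k)\},\qquad h(0,N)=0,$$

where $\log_+=\max(\log,0)$. This function is nondecreasing in both arguments and subadditive in $k$. It satisfies $k\le h(k,N)\le k\log(eN)$ and $\binom Nk\le e^{h(k,N)}$.

For every connected node set, fix a largest family of edge-disjoint spanning trees of the induced subgraph.

**Definition 1 (Repair).** A repair of $\mathcal G$ enlarges $L_{\mathcal G}$ by vectors of four kinds.

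1. *Seeds:* coordinate vectors of $q$ nodes outside $A$.
2. *Neighbors:* coordinate vectors of $b$ further nodes outside $A$, with $q+b\le s$. Each is linked to $A$ or to a seed by a path through these $b$ nodes.
3. *Releases:* coordinate vectors of $k$ nodes of $A$.
4. *Cuts:* one vector for each of $t$ edges in the fixed trees of the groups. For an edge in a tree of $I_a$, this is the restriction of $g_a$ to one fixed side of the edge in that tree.

Its size is $q+b+k+t$, and its cost is

$$h(q,p)+h(b,2sD)+h(k,s)+h(t,s^2).$$

Let $\ell(\mathcal G'\mid\mathcal G)$ be the least cost of a repair of $\mathcal G$ whose enlarged space contains $L_{\mathcal G'}$.

Such a repair always exists: seed the new nodes and release all of $A$. If several edges of one tree are cut, the enlarged space contains the restriction of $g_a$ to each resulting piece.

Weighting models by code lengths is classical [1]. Coding a support through its neighbors comes from [6], and describing cuts through spanning trees comes from [4, 7]. Here these devices describe one grouping relative to another.

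### 2.3 A tournament

The following estimator is in the spirit of selection by pairwise tests [3]. Its thresholds are the relative costs just defined.

**Algorithm 1.** Fix $\lambda>0$.

*Step 1. (Roles)* Order each pair of distinct members of $\mathcal M$ as $(\mathcal G,\mathcal G')$ so that $\ell(\mathcal G'\mid\mathcal G)\ge\ell(\mathcal G\mid\mathcal G')$. Break ties by a fixed rule.

*Step 2. (Matches)* Let $P_+$ project onto $XL_{\mathcal G}+XL_{\mathcal G'}$. Then $\mathcal G$ wins if

$$\|(P_+-P_{\mathcal G})Y\|^2\le\sigma^2\{10\,\ell(\mathcal G'\mid\mathcal G)+2.5\lambda\},$$

and otherwise $\mathcal G'$ wins.

*Step 3. (Output)* If a grouping wins all its matches, let $\hat\beta^{t}$ be a least squares fit under it. Otherwise put $\hat\beta^{t}=0$.

The choice $\mathcal M=\mathcal M(p,\infty)$ requires no knowledge of $p_0$, $c_0$ or $K_0$.

## 3 Theory

### 3.1 The oracle estimator and local complexity

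Assume that $Xg_1^0,\dots,Xg^0_{K_0}$ are linearly independent. The oracle estimator $\hat\beta^{ol}$ is then the unique least squares estimator in $L_{\mathcal G^0}$. For a grouping $\mathcal G$, put

$$\Delta(\mathcal G)=\|(I-P_{\mathcal G})X\beta^0\|^2,\qquad i=|A_0\setminus A|.$$

From now on the minimum in $C_{\min}$ is over $\mathcal S$. For consistent graphs it is at least the minimum in [13], which also ranges over disconnected groups.

**Definition 2 (Local complexity).** Let $u(\mathcal G)$ be the number of vectors $g_a^0$ outside $L_{\mathcal G}$, and put

$$\kappa(\mathcal G)=\ell(\mathcal G\mid\mathcal G^0)+h(u(\mathcal G),K_0).$$

A grouping is determined by its subspace, so $\kappa(\mathcal G)\ge1$ for $\mathcal G\ne\mathcal G^0$.

Two counts relate these costs to [11] and [2]. Let $d$ be the fewest nodes to delete from $A_0$ so that $\mathcal G$ and $\mathcal G^0$ have the same zeros, groups and relative signs on the rest of $A_0$. Thus $i\le d\le p_0$. Call a subset of a group of $\mathcal G$ *pure* if it is entirely null, or lies in one true group with correct relative signs. Let $d^-$ be the fewest nodes to delete from $A$ so that every group becomes pure.

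**Lemma 1 (Bounds on costs).** *For every $\mathcal G\in\mathcal M$,*

$$\ell(\mathcal G^0\mid\mathcal G)\le h(i,p)+h(d^-,s),\qquad h(u(\mathcal G),K_0)\le2\,\ell(\mathcal G^0\mid\mathcal G).\tag{5}$$

*If $s=p_0$, then also*

$$\kappa(\mathcal G)\le h(i,p)+4h(d,p_0).\tag{6}$$

The bound (6) can be far from tight. A competitor that merely merges two adjacent true groups has $\kappa=h(2,K_0)$, whatever their sizes.

### 3.2 Non-asymptotic probability error bounds

**Theorem 1 ($L_0$ method).** *Let $\hat\beta$ minimize $\|Y-X\beta\|^2$ over $\bigcup_{\mathcal G\in\mathcal M}L_{\mathcal G}$, and let $\lambda>0$. If*

$$\Delta(\mathcal G)\ge\sigma^2\{40\kappa(\mathcal G)+10\lambda\}\quad\text{for all }\mathcal G\in\mathcal M\setminus\{\mathcal G^0\},\tag{7}$$

*then $\mathbb P(\hat\beta\ne\hat\beta^{ol})\le e^{-\lambda}$. If (7) holds with $80$ in place of $40$, then*

$$\mathbb E\|X(\hat\beta-\hat\beta^{ol})\|^2\le20\sigma^2(1+\lambda)e^{-\lambda}.$$

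*In that case $\mathbb E\|X(\hat\beta-\beta^0)\|^2=(1+o(1))K_0\sigma^2$ as $\lambda\to\infty$.*

Taking $\mathcal M=\mathcal M(p_0,c_0)$ gives method (3). The proof uses only $\beta^0\in L_{\mathcal G^0}$, so it also covers $L_0$-Fusion: take the complete graph and groupings with at most $K_0$ nonnegative vectors. By (6), the requirement $d\log(pK_0)$ of [11] then drops to $i\log(ep/i)+d\log(ep_0/d)$ or less.

**Theorem 2 (Surrogate method).** *Let $\hat\beta^g$ be a global minimizer under (4), let $\lambda>0$, and put*

$$\delta^2=\tau^2p_0(p_0+1)^2\min\{\lambda_{\max}(X^TX),\ p_0\max_j\|x_j\|^2\}.$$

*If $\Delta(\mathcal G)\ge\sigma^2\{45\kappa(\mathcal G)+15\lambda\}+4n\delta^2$ for all $\mathcal G\in\mathcal S$, then $\mathbb P(\hat\beta^g\ne\hat\beta^{ol})\le2e^{-\lambda}$.*

Throughout the range of $\tau$ allowed in [13], $4n\delta^2\le32\sigma^2\log p$. Moreover, $\tau$ need no longer shrink with $p$. If $\|x_j\|^2\le n$, then $\tau\le\sigma/\{np_0(p_0+1)\}$ gives $n\delta^2\le\sigma^2$.

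The same argument removes $K^*$ and $S^*$ from the bound stated in terms of $C_{\min}$.

**Corollary 1 (Global separation).** *For method (3),*

$$\mathbb P(\hat\beta\ne\hat\beta^{ol})\le5^{1+p_0/2}\,p\,\exp\{-nC_{\min}/(10\sigma^2)\}.$$

*Moreover $K^*+2\log S^*\ge p_0-1$, so under (2) this bound is at most $14/p$.*

**Theorem 3 (Tournament).** *Suppose that*

$$\Delta(\mathcal G)\ge\sigma^2\{80\,\ell(\mathcal G^0\mid\mathcal G)+10\lambda\}\tag{8}$$

*for every $\mathcal G\in\mathcal M\setminus\{\mathcal G^0\}$ with $\ell(\mathcal G\mid\mathcal G^0)\le\ell(\mathcal G^0\mid\mathcal G)$. Then $\mathbb P(\hat\beta^{t}\ne\hat\beta^{ol})\le e^{-\lambda}$.*

By (5), separation of order $\sigma^2\{i\log(ep/i)+d^-\log(es/d^-)+\lambda\}$ suffices. The count $i+d^-$ is the analogue of the impurity in [2]. Theorem 3 therefore lowers the logarithmic factor in that type of condition and dispenses with balanced groups.

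### 3.3 Impact of the graph

Let $\gamma=\min_{j\in A_0}|\beta_j^0|$, and let $m$ be the size of the smallest true group. Let $\eta$ be the smallest gap between the absolute levels of two true groups, with $\eta=\infty$ if $K_0=1$. Put

$$c_{\min}=\min\{\lambda_{\min}(X_B^TX_B/n):B\supseteq A_0,\ |B|\le p_0+s\}.$$

Below, $C$ is a sufficiently large numerical constant.

**Corollary 2 (Constrained methods).** *Method (3), and method (4) with $n\delta^2\le\sigma^2$, return $\hat\beta^{ol}$ with probability at least $1-2e^{-\lambda}$ in either of the following cases.*

*(a) $nc_{\min}\min(\gamma,\eta)^2\ge C\sigma^2\{\log(ep)+D\log(ep_0)+\lambda\}$.*

*(b) For some $\nu\ge1$, every true group contains $\nu$ edge-disjoint spanning trees and has at most $\nu/2$ edges to its complement, and*

$$nc_{\min}\gamma^2\ge C\sigma^2\{\log(ep)+\lambda\},\qquad nc_{\min}\eta^2\ge C\sigma^2\,\frac{\log(ep_0)+\lambda}{m}.$$

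For bounded degrees, (a) needs order $\log p$, where (2) with Lemma 1 of [13] needs at least order $p_0+\log p$. In (b), the squared gap between groups may be $m$ times smaller than the usual $\sigma^2\log p/n$.

**Corollary 3 (Tournament on any graph).** *We have $\mathbb P(\hat\beta^{t}\ne\hat\beta^{ol})\le e^{-\lambda}$ if $nc_{\min}\eta^2\ge C\sigma^2\{\log(es)+\lambda\}$ and*

$$nc_{\min}\gamma^2\ge C\sigma^2\Big[\min\Big\{\log(ep),\ \log(esD)+\frac{\log(ep)}m\Big\}+\lambda\Big].$$

*When $s=p\ge6p_0$, it suffices to define $c_{\min}$ over $|B|\le5p_0$.*

This quantifies how grouping helps feature selection. When $\log(sD)$ is small, $\log p$ may be larger by a factor of order $m$ than for selection alone.

### 3.4 Lower bounds

Let $d_{\mathcal E}(E,E')$ count the edges between two node sets. Call a subset $F$ of the support of $\beta^*$ *protected* if

$$d_{\mathcal E}(E,I\setminus E)>d_{\mathcal E}(E,I^c)$$

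for every group $I$ of $\mathcal G(\beta^*)$ and every nonempty $E\subseteq F\cap I$. On a chain, removing the endpoints of each group leaves a protected set of size at least $p_0-2K_0$. On a "sufficiently precise" graph [13, Definition 3], it is enough to remove one node per group.

**Theorem 4 (Optimality at every scale).** *Let $|F|=N$, and consider either setting.*

*(a) $F$ is protected for $\beta^*$, and $\beta^B$ is $\beta^*$ with its signs reversed on $B\subseteq F$.*

*(b) The graph is a star, $F$ is a set of leaves, and $\beta^B$ is the indicator vector of $F^c\cup B$ for $B\subseteq F$.*

*Let $1\le k\le N/125$ be an integer, $n\ge p$ and $\Lambda>0$. There are a design $X$ and a family $\mathcal B$ of $4k$-subsets of $F$, with all $\beta^B$ sharing the same $(p_0,c_0)$, such that the following hold.*

1. *If $\beta^0=\beta^B$ with $B\in\mathcal B$, every $\mathcal G\in\mathcal S$ has $\Delta(\mathcal G)\ge\Lambda$, except possibly the groupings $\mathcal G(\beta^{B'})$ with $B'\in\mathcal B\setminus\{B\}$. These satisfy*
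$$k<|B\triangle B'|\le8k,\qquad\Delta\ge\sigma^2h(k,N)/16.$$
2. *Every estimator $\hat{\mathcal G}$ satisfies $\max_{B\in\mathcal B}\mathbb P_{\beta^B}\{\hat{\mathcal G}\ne\mathcal G(\beta^B)\}\ge1/2$.*

Since $\mathcal G(\hat\beta^{ol})=\mathcal G^0$ almost surely, the same bound applies to oracle reconstruction.

Suppose $N\ge p_0/2$ in (a), or $N\ge p/2$ in (b). By Lemma 1, each exceptional competitor then has both $\kappa(\mathcal G)$ and $\ell(\mathcal G^0\mid\mathcal G)$ at most $64h(k,N)$. So (7) and (8) cease to be sufficient if their constants are made small. Neither term of (6) can be lowered in order at any of these scales, even if unlimited separation is granted at all other scales.

Taking $k=\lfloor N/125\rfloor$ in (a) and $k=1$ in (b) shows that the order $p_0+\log p$ in Corollary 1 is also optimal.

## 4 Examples

**Example 1 (A hub defeats constrained least squares).** The graph consists of a path on $r$ nodes with coefficient $2\gamma$, and a separate hub with coefficient $\gamma$ joined to $r-1$ null leaves. Thus $p=2r$, $p_0=r+1$ and $c_0=r-1$. Let $X^TX=nI$.

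Dropping the hub and splitting the path into singletons is feasible in (3) and (4). It changes the residual sum of squares by

$$(\sqrt n\gamma+\sigma\zeta)^2-\sigma^2\chi^2_{r-1},\qquad\zeta\sim N(0,1).$$

If $n\gamma^2\le\sigma^2p/4$, this is negative with probability tending to one as $r\to\infty$, so both methods fail.

$L_0$-Fusion with two groups fails as well. It can drop the hub and split the path by the signs of $x_j^T\varepsilon$. By the law of large numbers, the split gains $(2/\pi+o_P(1))r\sigma^2$, while dropping the hub loses at most $(1/2+o_P(1))r\sigma^2$.

By Corollary 3, the tournament needs only $n\gamma^2\gtrsim\sigma^2\log p$.

**Example 2 (Signs on a chain).** Take a chain with $K_0=1$ and $p=2p_0$. For large $p_0$, Theorem 4(a) gives designs with $nC_{\min}\gtrsim\sigma^2p_0$ on which every method has worst-case error probability at least $1/2$. Hence the rate $\log p+K_0\log p_0$ stated in [13, Corollary 1] cannot hold for grouping by absolute values. The count behind it omits sign patterns. Corollary 2(a) gives a valid logarithmic condition for chains.

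## 5 Discussion

Oracle reconstruction is governed by the cost of describing a competitor and the truth relative to each other. Least squares pays for describing the competitor from the truth, and the tournament pays for the reverse description.

The results have three limits. The lower bounds concern least favorable designs, so the conditions are not claimed to be necessary for each particular design. The tournament uses $\sigma^2$. Finally, as in [13], the theory concerns exact solutions, and no polynomial-time algorithm is claimed.

## 6 Appendix

**Proof of Lemma 1.** Seed $A_0\setminus A$ and release the $d^-$ deleted nodes. On the remainder of each $I_a$, every true vector equals $0$ or $\pm g_a$. The enlarged space therefore contains $L_{\mathcal G^0}$, which proves the first bound in (5).

Next take an optimal repair of $\mathcal G$ containing $L_{\mathcal G^0}$, of size $r$. Each added vector is supported in one of $I_0,\dots,I_K$. Let $r_a$ of them be supported in $I_a$. The nonzero restrictions of true vectors to $I_a$ are independent and lie in a space of dimension at most $r_a+1$. So if $r_a\ge1$, then $I_a$ meets at most $2r_a$ true groups.

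If a true group meets only sets with $r_a=0$, its vector vanishes on $I_0$ and is a multiple of $g_a$ on each other $I_a$. It thus belongs to $L_{\mathcal G}$. Hence $u\le2r$, and subadditivity gives

$$h(u,K_0)\le2h(r,s)\le2\,\ell(\mathcal G^0\mid\mathcal G).$$

For (6), $|A|\le p_0$ gives $|A\setminus A_0|\le i$. Repair $\mathcal G^0$ by seeding $A\setminus A_0$ and releasing the $d$ deleted nodes. This costs at most $h(i,p)+h(d,p_0)$. A true vector lies in $L_{\mathcal G}$ unless its group contains a deleted node, or its matching group in $\mathcal G$ contains a deleted or null node. Thus $u\le2d+i\le3d$, and (6) follows. ∎

**Proof of Theorem 1.** Write $P_0=P_{\mathcal G^0}$ and $\mathrm{RSS}(\mathcal G)=\|(I-P_{\mathcal G})Y\|^2$.

*A deterministic comparison.* Let $P_+$ project onto $XL_{\mathcal G^0}+XL_{\mathcal G}$. Take subspaces $U\subseteq XL_{\mathcal G^0}\cap XL_{\mathcal G}$ and $W\supseteq XL_{\mathcal G^0}+XL_{\mathcal G}$, and put $\xi=\|(P_W-P_U)\varepsilon\|$. The ranges of $P_+-P_0$ and $P_+-P_{\mathcal G}$ lie in $W\cap U^\perp$. Using $\|v+w\|^2\ge\|v\|^2/2-\|w\|^2$, we get

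$$\|(P_+-P_0)Y\|^2\le\xi^2,\qquad\|(P_+-P_{\mathcal G})Y\|^2\ge\Delta(\mathcal G)/2-\xi^2.\tag{9}$$

Subtracting gives

$$\mathrm{RSS}(\mathcal G)-\mathrm{RSS}(\mathcal G^0)\ge\{\Delta(\mathcal G)-4\xi^2\}/2.\tag{10}$$

*Counting repairs.* Consider repairs of $\mathcal G^0$ with given counts $(q,b,k,t)$. Given the seeds, explore the neighbors by breadth-first search from $A_0$ and the seeds, in a fixed order. Reserve $D$ edge slots at each visited node. At most $2s$ nodes are visited, and the neighbors are determined by the $b$ slots at which a new node is found. The number of repairs is therefore at most

$$\binom pq\binom{2sD}b\binom sk\binom{s^2}t\le e^{\mathrm{cost}}.$$

*A uniform noise bound.* For a repair $R$ of $\mathcal G^0$, let $W_R$ be the image under $X$ of the enlarged space. For $T\subseteq\{1,\dots,K_0\}$, let $U_T=\operatorname{span}(Xg_a^0:a\notin T)$. Put $\xi_{R,T}=\|(P_{W_R}-P_{U_T})\varepsilon\|$. Then $\xi_{R,T}^2/\sigma^2$ is chi-squared with at most $\mathrm{size}(R)+|T|$ degrees of freedom. Define

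$$Z=\max_{(R,T)\ne(\emptyset,\emptyset)}\Big\{\frac{2\xi_{R,T}^2}{5\sigma^2}-4\,\mathrm{cost}(R)-4h(|T|,K_0)\Big\}.$$

Recall that $\mathbb E\exp(2\chi_j^2/5)=5^{j/2}$ and $h(j,N)\ge j$. Summing over the five counts $(q,b,k,t,|T|)$, not all zero, gives

$$\mathbb Ee^Z\le(1-\sqrt5\,e^{-3})^{-5}-1<1.$$

Hence $\mathbb P(Z\ge\lambda)\le e^{-\lambda}$.

*Conclusion.* For $\mathcal G\ne\mathcal G^0$, let $R$ attain $\ell(\mathcal G\mid\mathcal G^0)$, and let $T=\{a:g_a^0\notin L_{\mathcal G}\}$. Then (9) and (10) hold with $\xi=\xi_{R,T}$, and

$$\xi^2\le\sigma^2\{10\kappa(\mathcal G)+2.5Z\}.\tag{11}$$

On $\{Z<\lambda\}$, (7) makes (10) positive for every competitor, so $\hat\beta=\hat\beta^{ol}$.

Now assume (7) with constant $80$, and suppose a competitor $\mathcal G$ attains the minimum. By (10) and (11), $40\kappa(\mathcal G)+10\lambda\le10Z$. Thus $Z\ge\lambda$ and $4\xi^2\le20\sigma^2Z$. Also

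$$\|(P_+-P_{\mathcal G})Y\|\le\|(P_+-P_0)Y\|\le\xi,$$

so $\|X(\hat\beta-\hat\beta^{ol})\|^2\le4\xi^2$. The risk bound follows from $\mathbb E\{Z\,\mathbb I(Z\ge\lambda)\}\le(1+\lambda)e^{-\lambda}$. The last assertion follows from $\mathbb E\|X(\hat\beta^{ol}-\beta^0)\|^2=K_0\sigma^2$ and the triangle inequality in $L^2$. ∎

**Proof of Theorem 2.** Write $\beta=\hat\beta^g$. Call a node *small* if $|\beta_j|<\tau$, and an edge *short* if $\big||\beta_j|-|\beta_{j'}|\big|<\tau$. Form the components of the graph of short edges. Let $\mathcal G$ have as groups the components without a small node, with the signs of $\beta$. By (4), at most $p_0$ nodes are not small and at most $c_0$ edges are not short. Hence $\mathcal G\in\mathcal M(p_0,c_0)$.

Suppose $\mathcal G=\mathcal G^0$. The nodes of $A_0$ and the $c_0$ separated edges then exhaust both budgets in (4). So $\beta$ vanishes off $A_0$, and $|\beta|$ is constant on each true group. Thus $\beta\in L_{\mathcal G^0}$. Since $\hat\beta^{ol}$ is feasible, $\beta=\hat\beta^{ol}$.

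In general, define $\bar\beta\in L_{\mathcal G}$ by giving each group the absolute value of $\beta$ at one reference node. A node that is not small reaches its reference node, or a small node, along at most $p_0$ short edges. For a small node, $\bar\beta_j=0$ and $|\beta_j|=\tau J_\tau(|\beta_j|)$. In both cases

$$|\beta_j-\bar\beta_j|\le(p_0+1)\tau J_\tau(|\beta_j|).$$

Therefore $\|\beta-\bar\beta\|_1\le p_0(p_0+1)\tau$ and $\|\beta-\bar\beta\|^2\le p_0(p_0+1)^2\tau^2$, so $\|X(\beta-\bar\beta)\|\le\delta$. Optimality of $\beta$ gives

$$\mathrm{RSS}(\mathcal G)\le\{\mathrm{RSS}(\mathcal G^0)^{1/2}+\delta\}^2\le(1+1/n)\,\mathrm{RSS}(\mathcal G^0)+2n\delta^2.$$

By the chi-squared moment bound, with probability at least $1-2e^{-\lambda}$ we have both $Z<\lambda$ and $\mathrm{RSS}(\mathcal G^0)/n<\sigma^2(2.1+2.5\lambda)$. On this event, if $\mathcal G\ne\mathcal G^0$, then (10) and (11) give

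$$\Delta(\mathcal G)<\sigma^2\{40\kappa(\mathcal G)+4.2+15\lambda\}+4n\delta^2.$$

As $\kappa(\mathcal G)\ge1$, this contradicts the hypothesis. ∎

**Proof of Corollary 1.** For $\mathcal G\in\mathcal S$, put $B=A\setminus A_0$, so that $|B|\le i$. Apply (10) with $U=\{0\}$ and $W$ the column space of $X_{A_0\cup B}$. Failure implies $4\|P_W\varepsilon\|^2\ge nC_{\min}\max(|B|,1)$ for some $B$.

Put $y=nC_{\min}/(10\sigma^2)$ and $w=\sqrt5\,pe^{-y}$. Markov's inequality bounds the failure probability by

$$\sum_{j\ge0}\binom pj5^{(p_0+j)/2}e^{-y\max(j,1)}\le5^{p_0/2}(e^{-y}+e^w-1).$$

If $w\le1$, use $e^w-1\le1.72w$. If $w>1$, the claimed bound exceeds one.

If $p_0>K_0$, changing signs produces $2^{p_0-K_0}-1$ competitors with support $A_0$ and $K_0$ groups. Hence $K^*\ge K_0$ and $2\log S^*\ge p_0-K_0-1$. If $p_0=K_0$, dropping one predictor gives $K^*\ge p_0-1$. So (2) implies $y\ge2\log p+p_0-1$, and the bound is at most $5e/p$. ∎

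**Proof of Theorem 3.** We show that $\mathcal G^0$ wins every match on $\{Z<\lambda\}$.

Suppose the pair is ordered $(\mathcal G^0,\mathcal G)$. Then $\ell(\mathcal G\mid\mathcal G^0)>0$, since otherwise both costs vanish and $\mathcal G=\mathcal G^0$. For an optimal repair $R$,

$$\|(P_+-P_0)Y\|^2\le\xi_{R,\emptyset}^2<\sigma^2\{10\,\ell(\mathcal G\mid\mathcal G^0)+2.5\lambda\},$$

so $\mathcal G^0$ wins.

Suppose the pair is ordered $(\mathcal G,\mathcal G^0)$, and put $\ell=\ell(\mathcal G^0\mid\mathcal G)$. The ordering and (5) give $\kappa(\mathcal G)\le3\ell$. By (8), (9) and (11),

$$\|(P_+-P_{\mathcal G})Y\|^2>\sigma^2(40\ell+5\lambda-30\ell-2.5\lambda)=\sigma^2(10\ell+2.5\lambda).$$

Again $\mathcal G^0$ wins. ∎

**Proof of Corollary 2.** Fix $\mathcal G\in\mathcal S$. Choose $\beta\in L_{\mathcal G}$ with $X\beta=P_{\mathcal G}X\beta^0$, and put $v=\beta-\beta^0$. Then

$$\Delta(\mathcal G)\ge nc_{\min}\|v\|^2,\qquad\|v\|^2\ge i\gamma^2.\tag{12}$$

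Call an edge *closed* if $\mathcal G^0$ separates it and $\mathcal G$ does not. Since $\mathcal G$ separates at most $c_0$ edges, the number it separates inside true groups is at most the number of closed edges. In both parts we seed $A\setminus A_0$, at cost at most $i\log(ep)$.

(a) Call an edge *bad* if it is closed, or if it lies inside both a true group and a group of $\mathcal G$ with the wrong relative sign. Let $f$ be the number of bad edges. Each has $|v_j|+|v_{j'}|\ge\min(\gamma,\eta)$, so

$$f\le2D\|v\|^2/\min(\gamma,\eta)^2.$$

In one fixed tree of each true group, cut the edges that are bad or separated by $\mathcal G$. There are at most $f$ of these. On each piece, every vector of $L_{\mathcal G}$ is proportional to the true vector, so this repair contains $L_{\mathcal G}$.

Suppose a true group lies in $A$ and meets no bad edge. By connectedness it is a union of groups of $\mathcal G$ with correct relative signs, so its vector lies in $L_{\mathcal G}$. Thus $u\le i+2f$, and

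$$\kappa(\mathcal G)\le2i\log(ep)+4f\log(ep_0).$$

In particular $i+f\ge1$. The hypotheses of Theorems 1 and 2 now follow from (12).

(b) In each true group, choose the fixed tree with the fewest edges separated by $\mathcal G$, and cut those edges. Let $t$ be the total number of cuts. Edge-disjointness shows that at least $\nu t$ edges are closed.

Release the $k$ nodes of $A_0$ with $\beta_j\beta_j^0\le0$. Then $i\le k\le\|v\|^2/\gamma^2$. The remaining nodes of each piece lie in one group of $\mathcal G$ with correct relative signs, so this repair contains $L_{\mathcal G}$.

Call a true group *whole* if it lies in one of $I_0,\dots,I_K$. At most $t$ true groups are not whole, and they form at most $2t$ pieces. Let $w$ count the whole groups that share a group of $\mathcal G$ with another whole group. In each such group of $\mathcal G$, at most one true absolute level is at distance less than $\eta/2$ from that of $\beta$. Hence $\|v\|^2\ge wm\eta^2/8$.

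Every closed edge leaves a true group of one of four types:

- a group that is not whole, of which there are at most $t$;
- a whole group inside $I_0$, at most $i$;
- a group counted by $w$;
- the only whole group in a group of $\mathcal G$ containing a null node, at most $i$.

Therefore $\nu t\le(\nu/2)(t+2i+w)$, which gives $t\le2k+w$.

A true vector lies in $L_{\mathcal G}$ unless its group is not whole, contains a released node, is counted by $w$, or is the only whole group in a group of $\mathcal G$ that contains a null node or one of the above pieces. So

$$u\le t+k+w+(i+2t)\le8k+4w.$$

It follows that

$$\kappa(\mathcal G)\le14k\log(ep)+6w\log(ep_0).$$

Then $k+w\ge1$, and (12) together with the bounds on $k$ and $w$ completes the proof. ∎

**Proof of Corollary 3.** Let $\mathcal G$ be a competitor to which (8) applies. Define $v$ as above, so that (12) holds. Release the $k$ nodes of $A$ with $|v_j|\ge\min(\gamma,\eta)/2$. Then $k\le4\|v\|^2/\min(\gamma,\eta)^2$. On the rest of a group $I_a$, the numbers $g_{aj}\beta_j^0$ differ by less than $\min(\gamma,\eta)$. They are therefore equal, and the rest of the group is pure.

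The nodes of $A_0\setminus A$ may all be seeded. Alternatively, seed one node in each component of $A_0\setminus A$ that has no edge to $A$, and add the other nodes as neighbors. Such a component is a union of true groups, so there are at most $i/m$ seeds. Hence

$$\ell(\mathcal G^0\mid\mathcal G)\le i\min\{\log(ep),\ \log(2esD)+\log(ep)/m\}+k\log(es).$$

The left side is positive, so $i+k\ge1$, and (8) follows from (12).

Finally let $s=p\ge6p_0$. Seeding or releasing every node of $A_0$ gives $\ell(\mathcal G^0\mid\mathcal G)\le2h(p_0,p)<h(4p_0,p)$. Subadditivity gives $\ell(\mathcal G\mid\mathcal G^0)\ge h(|A\setminus A_0|,p)$. So (8) concerns only competitors with $|A\setminus A_0|<4p_0$. ∎

**Proof of Theorem 4.** *The family.* We use subsets with a common weighted sum, as in the constant-weight codes of [5]. Put $\rho=N/k$, $H=h(k,N)$ and $Q=\lfloor(2e\rho)^k\rfloor$.

Fewer than $Q$ nonzero vectors $z\in\{0,\pm1\}^F$ have at most $k$ nonzero entries. For $\theta$ uniform on $\{1,\dots,Q\}^F$, each satisfies $\theta^Tz=0$ with probability at most $1/Q$. Fix $\theta$ for which none does.

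On $4k$-subsets, $\sum_{j\in B}\theta_j$ takes at most $4kQ$ values. Let $\mathcal B$ contain all $4k$-subsets with the most frequent value. Distinct members satisfy $k<|B\triangle B'|\le8k$. Since $4k\le4^k$ and $\rho\ge125$,

$$|\mathcal B|\ge\frac{(\rho/4)^{4k}}{4^k(2e\rho)^k}=\Big(\frac{\rho^3}{2048e}\Big)^k\ge(e\rho)^k=e^H.$$

*The design.* For $v\in\mathbb R^p$ and $j\in F$, put $z_j=-v_j/(2\beta_j^*)$ in (a), and $z_j=v_j$ in (b). For $v=\beta^{B'}-\beta^B$ this gives $z=1_{B'}-1_B$. Define

$$q_1(v)=\frac{\sigma^2H}{16k}\sum_{j\in F}z_j^2,\qquad q_2(v)=\sum_{j\notin F}v_j^2+\Big(\sum_{j\in F}z_j\Big)^2+(\theta^Tz)^2.$$

The form $q_1+q_2$ is positive definite. As $n\ge p$, for each $M\ge1$ there is a design with $\|Xv\|^2=q_1(v)+Mq_2(v)$.

*Rigidity.* Let $B\in\mathcal B$. We claim that if $\beta$ satisfies (3) and $q_2(\beta-\beta^B)=0$, then $\beta=\beta^{B'}$ for some $B'\in\mathcal B$. Note that $\beta=\beta^B$ off $F$.

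In (a), for each group $I$ put $E_I=\{j\in I:|\beta_j|\ne|\beta_j^*|\}\subseteq F$. Every edge between $E_I$ and $I\setminus E_I$ becomes separated. Every edge that ceases to be separated joins some $E_I$ to $I^c$. The second count in (3) is therefore at least

$$c_0+\sum_I\{d_{\mathcal E}(E_I,I\setminus E_I)-d_{\mathcal E}(E_I,I^c)\}.$$

Protection forces every $E_I$ to be empty, so $\beta=\beta^{B'}$ for some $B'\subseteq F$.

In (b), the center has coefficient one and $c_0=N-4k$. So at least $4k$ nodes of $F$ have $|\beta_j|=1$. The first constraint in (3) forces exactly $4k$ such nodes, and the others vanish. Since $\sum_{j\in F}\beta_j=4k$, again $\beta=\beta^{B'}$.

In both cases the last two terms of $q_2$ give $B'\in\mathcal B$. This proves the claim.

*Separation.* Each $\beta^{B'}$ attains both bounds in (3). If it lies in $L_{\mathcal G}$ with $\mathcal G\in\mathcal M(p_0,c_0)$, then $\mathcal G$ has the same support and the same separated edges as $\mathcal G(\beta^{B'})$. Hence $\mathcal G=\mathcal G(\beta^{B'})$. These groupings are distinct for distinct $B'$. In (a) this holds because protection leaves a node outside $F$ in each group.

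Take $\beta^0=\beta^B$. As $M\to\infty$, $\Delta(\mathcal G)$ increases to

$$\min\{q_1(\beta-\beta^B):\beta\in L_{\mathcal G},\ q_2(\beta-\beta^B)=0\},$$

where an empty minimum is infinite. Indeed, if $\Delta(\mathcal G)$ stays bounded, so do the minimizers, and $q_2$ vanishes at their limit points.

For $\mathcal G=\mathcal G(\beta^{B'})$ with $B'\ne B$, the limit is $\sigma^2H|B\triangle B'|/(16k)>\sigma^2H/16$. For every other $\mathcal G\in\mathcal S$ it is infinite, by rigidity. There are finitely many pairs $(B,\mathcal G)$, so one finite $M$ gives the first assertion.

*Impossibility.* For $B,B'\in\mathcal B$ we have $q_2(\beta^{B'}-\beta^B)=0$. The Kullback–Leibler divergence between the two laws of $Y$ is thus $H|B\triangle B'|/(32k)\le H/4$. By Fano's inequality, the maximal error probability of any estimator is at least

$$1-\frac{H/4+\log2}{H}>\frac12,$$

because $H\ge\log(125e)>5$. ∎
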